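\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\textbf{(\alph*)},font=\normalfont,leftmargin=9mm}
\newcommand\R{\mathbb{R}}
\newcommand\Rinf{\overline{\mathbb{R}}}
\newcommand\gf{\varphi}
\newcommand\mb{\mathbf{B}}
\newcommand\C{\mathcal{C}}
\newcommand\F{\mathcal{F}}
\newcommand\home{\varphi^p_\gamma}
\newcommand\hope{\mathbf{prox}^p_{\gamma\varphi}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{Smoothness of the high-order Moreau envelope of nonconvex functions:\\ an exact classification in Banach spaces}
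\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all Banach spaces $X$ and all orders $p,q>1$ for which the high-order Moreau envelope (HOME) of every $q$-prox-regular function is weakly smooth near a $p$-calm point. HOME is always of class $\C^{1,\alpha}$ there if and only if $\alpha\le p-1$, the norm is $(1+\alpha)$-uniformly smooth, and either $q>2$, or $q=2\ge p$ and the norm is $2$-uniformly convex. We obtain classifications of the same kind for H\"older continuity of the high-order proximal operator (HOPE) and, in reflexive spaces, for continuous differentiability of HOME. In particular, in $L^m$ with $2<m<\infty$, ordinary prox-regularity is insufficient for every $p$, whereas $q$-prox-regularity with any $q>2$ is sufficient for every $p$. We also prove a result without prox-regularity: in a uniformly convex space whose norm is smooth of power type, Fr\'echet differentiability of HOME near a $p$-calm point, for one parameter below the calmness threshold, forces the optimal H\"older exponents for all smaller parameters.
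\end{abstract}

\section{Introduction}\label{sec:intro}
Replacing a nonsmooth cost by a smooth one with the same minimizers is a basic device of variational analysis, and the \emph{Moreau envelope} \cite{Moreau} is its standard example. Let $X$ be a Banach space, let $\gf:X\to\Rinf:=\R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc), and let $p>1$ and $\gamma>0$. The \emph{high-order Moreau envelope} (HOME) and the \emph{high-order proximal operator} (HOPE) are
\begin{equation}\label{eq:home}
\home(x):=\inf_{y\in X}\Big(\gf(y)+\frac1{p\gamma}\|x-y\|^p\Big),\qquad
\hope(x):=\operatorname*{arg\,min}_{y\in X}\Big(\gf(y)+\frac1{p\gamma}\|x-y\|^p\Big).
\end{equation}
For nonconvex $\gf$ the envelope need not be differentiable. In Euclidean space and for $p=2$, Poliquin and Rockafellar \cite{PR} showed that \emph{prox-regularity} makes it locally $\C^{1,1}$.

Kabgani and Ahookhosh \cite[Section~4]{KA} treated other orders, again in Euclidean space. Their main theorem concerns a function that is $p$-calm and $q$-prox-regular at a point, where $p\le2\le q$ or $2\le p\le q$. It states that near this point, for small $\gamma$, HOPE is single-valued and $\frac1q$-H\"older continuous, and HOME is of class $\C^{1,\min\{1,p-1\}/q}$. They left the ranges $q<p$ and $q<2$ open. Related results for weakly convex and composite costs appear in \cite{KAweak,KAfb}. For convex costs on $\R^n$, Kabgani, Zamani and Ahookhosh \cite[Theorems~8 and~9]{KZA} later proved that HOPE is Lipschitz and that HOME is locally $\C^{1,\min\{1,p-1\}}$. That envelopes of paraconvex functions can be nonsmooth is noted in \cite{HH}.

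Powers other than two are particularly natural for non-Euclidean norms, and there the geometry of the norm enters. Suppose that its moduli of convexity and smoothness are of power types $r$ and $s$. Kecis and Thibault \cite[Proposition~4.1]{KT} obtained the H\"older exponent $1/r$ for the proximal mappings of a class of nonconvex functions. Ba\v c\'ak and Kohlenbach \cite{BK} obtained the same exponent for convex functions without smoothness of the norm; see \cite{HPT} for resolvents. The better exponent $s/r$ goes back to Bj\"ornest\aa l \cite{Bj} and Alber \cite{Alber}, for metric projections onto subspaces and convex sets. Prox-regular sets in such spaces are studied in \cite{BTZ}, and Ivanov \cite{Ivanov} compares proximal smoothness of a set with hypomonotonicity of its normal cone in terms of the two moduli. Khanh, Khoa, Mordukhovich and Phat \cite{KKMP} characterize variational convexity through Moreau envelopes under geometric assumptions on the space.

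In these works the geometry of the space is a hypothesis. We ask which norms and which pairs $(p,q)$ make the theorem of \cite{KA} true, and with which exponents. We know of no earlier answer to this question.

\subsection{Contribution}
The paper contains three main results.
\begin{description}[leftmargin=0pt]
\item[(i) An exact classification.]
Call $(p,q)$ \emph{admissible} for $X$ if $q>2$, or if $q=2\ge p$ and $X$ is $2$-uniformly convex. By Theorem~\ref{th:main}, each property in the left column below holds locally for all $p$-calm, $q$-prox-regular functions if and only if $(p,q)$ is admissible and the condition in the right column is met.
\begin{center}
\begin{tabular}{ll}
\toprule
Property & Condition besides admissibility\\
\midrule
HOME is $\C^1$ (for reflexive $X$) & the norm is Fr\'echet smooth\\
HOME is $\C^{1,\alpha}$ & $\alpha\le p-1$ and $X$ is $(1+\alpha)$-uniformly smooth\\
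HOPE is single-valued and $\beta$-H\"older & $X$ is $\beta$-round (Definition~\ref{def:geom})\\
\bottomrule
\end{tabular}
\end{center}
Thus, for admissible pairs, nonconvexity costs nothing in either exponent. For every other pair, a single Lipschitz function defeats all $\gamma>0$ near its global minimizer (Theorem~\ref{th:fail}). The Euclidean case contains the theorem of \cite{KA}, with larger exponents and a larger range of $\gamma$.

\item[(ii) The meaning of $q>2$.]
In every reflexive space, the remainder term in the definition of $q$-prox-regularity can be deleted when $q>2$ (Theorem~\ref{th:collapse}). This is why no convexity of the norm is needed for the smoothness of HOME in that range. The result is a local, subdifferential counterpart of Rolewicz's theorem that paraconvexity of order greater than two is convexity \cite{Rolewicz}.

\item[(iii) Optimal smoothness without prox-regularity.]
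In a uniformly convex space, Fr\'echet differentiability of one envelope near a $p$-calm point can replace prox-regularity for all smaller parameters (Theorem~\ref{th:self}). Earlier phenomena of this kind concern distance functions in Hilbert spaces \cite{CSW} and $\C^1$ solutions of Hamilton--Jacobi equations with Tonelli Hamiltonians \cite{Fathi}.
\end{description}

\subsection{Organization}
Section~\ref{sec:prelim} collects the geometric tools. Section~\ref{sec:home} studies HOPE and HOME under calmness alone and proves (iii). Section~\ref{sec:diff} proves (ii) and the sufficiency part of (i). Section~\ref{sec:nec} proves necessity and assembles the classification. Section~\ref{sec:disc} comments on the scope of the results.

\section{Preliminaries and notation}\label{sec:prelim}
Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$, both norms are written $\|\cdot\|$, and $\mb(x;R)$ is an open ball. We put $p':=p/(p-1)$. The symbol $\widehat\partial$ stands for the Fr\'echet subdifferential and $\partial$ for the subdifferential of a convex function. The class $\C^{1,\alpha}(U)$ consists of the Fr\'echet differentiable functions on $U$ whose derivative is $\alpha$-H\"older continuous. The norm is \emph{Fr\'echet smooth} if it is Fr\'echet differentiable on $X\setminus\{0\}$. The constant $C$ may change from line to line.

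The kernel in \eqref{eq:home} and its second difference are described by
\[
k(a):=\tfrac1p\|a\|^p,\qquad \Delta_p(a,h):=\|a+h\|^p+\|a-h\|^p-2\|a\|^p .
\]
Recall that $\xi\in\partial k(a)$ exactly when $\|\xi\|=\|a\|^{p-1}$ and $\ip\xi a=\|a\|^p$. The function $\Delta_p(a,\cdot)$ is even and convex and vanishes at $0$, so
\begin{equation}\label{eq:scale}
\Delta_p(a,\lambda h)\ge\lambda\Delta_p(a,h)\ge0\qquad(\lambda\ge1).
\end{equation}
Moreover, since $2\|e\|^p\le\|a+e\|^p+\|a-e\|^p$,
\begin{equation}\label{eq:crude}
\Delta_p(a,e)\le\Delta_p(a,h)\quad\Longrightarrow\quad\|e\|\le\|a\|+\|h\|.
\end{equation}

Our first lemma compares different orders. It plays the role of the inequalities of Xu and Roach \cite{XR}.

\begin{lemma}[Change of order]\label{lem:order}
For $p,p_1>1$ there is a constant $C$ such that, in every normed space,
\[
\Delta_p(a,h)\le C(\|a\|+\|h\|)^{p-p_1}\Delta_{p_1}(a,h)\qquad\text{for all }(a,h)\ne(0,0).
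\]
\end{lemma}
\begin{proof}
Let $\mu:=\frac12(\|a+h\|+\|a-h\|)$, so that $\max\{\|a\|,\|h\|\}\le\mu\le\|a\|+\|h\|$. Write $\|a\pm h\|=\mu(1\pm d)$ and $\|a\|=\mu w$, where $d\in[-1,1]$ and $w\in[0,1]$. Then
\[
\mu^{-p}\Delta_p(a,h)=\big[(1+d)^p+(1-d)^p-2\big]+2\big[1-w^p\big].
\]
The first bracket divided by $d^2$ extends to a positive continuous function on $[-1,1]$. The second bracket lies between $1-w$ and $p(1-w)$. Hence $\mu^{-p}\Delta_p(a,h)$ is bounded above and below by positive multiples of $d^2+1-w$. The same is true for $p_1$, and the claim follows.
\end{proof}

\begin{definition}[Geometry of the norm]\label{def:geom}
Let $r\ge2$, $s\in(1,2]$ and $\beta\in(0,1]$. The space $X$ is
\begin{enumerate}
\item \emph{$r$-uniformly convex}, or \emph{$r$-convex}, with constant $\kappa>0$ if $\Delta_r(a,h)\ge2\kappa\|h\|^r$ for all $a,h$;
\item \emph{$s$-uniformly smooth}, or \emph{$s$-smooth}, if there is $C$ with $\Delta_s(a,h)\le C\|h\|^s$ for all $a,h$;
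\item \emph{$\beta$-round} if there is $C$ such that, for all $a,e,h$,
\begin{equation}\label{eq:round}
\Delta_2(a,e)\le\Delta_2(a,h)\quad\Longrightarrow\quad\|e\|\le C(\|a\|+\|h\|)^{1-\beta}\|h\|^\beta .
\end{equation}
\end{enumerate}
\end{definition}

Roundness limits how much the curvature of the norm at one point can vary with the direction. It becomes weaker as $\beta$ decreases. By the parallelogram law, a Hilbert space is $2$-convex with $\kappa=1$, $2$-smooth and $1$-round.

\begin{fact}[Classical geometry {\cite{BCL,LT,Zal}}]\label{fact:geom}
The following statements hold.
\begin{enumerate}
\item An $r$-convex space is uniformly convex, and an $s$-smooth space is uniformly smooth. Uniformly convex spaces and uniformly smooth spaces are reflexive. The space $X$ is $2$-convex if and only if $X^*$ is $2$-smooth.
\item A space $L^m$, $1<m<\infty$, of dimension at least two is $r$-convex exactly for $r\ge\max\{2,m\}$, and $s$-smooth exactly for $s\le\min\{2,m\}$.
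\item Let $X$ be uniformly convex. If $(a_n)$ and $(h_n)$ are bounded and $\Delta_p(a_n,h_n)\to0$, then $h_n\to0$. Moreover, $J_*:=(\partial k)^{-1}:X^*\to X$ is single-valued and uniformly continuous on bounded sets.
\item A convex function that is Fr\'echet differentiable on an open convex set is $\C^1$ there.
\end{enumerate}
\end{fact}

\begin{lemma}[Basic inequalities]\label{lem:basic}
For $a,b\in X$ and $\xi\in\partial k(a)$, put $D:=k(b)-k(a)-\ip\xi{b-a}\ge0$.
\begin{enumerate}
\item Let $X$ be $s$-smooth and $\nu:=\min\{p,s\}$. For each $R>0$ there is $C$ with $D\le C\|b-a\|^\nu$ for all $a,b\in\mb(0;R)$.
\item Let $X$ be $2$-convex with constant $\kappa$. Suppose that $p=2$ and $\Lambda=\kappa$, or that $p<2$ and $\Lambda>0$ is arbitrary. Then there is $R>0$ with $D\ge\frac\Lambda2\|b-a\|^2$ for all $a,b\in\mb(0;R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(a)} With $h=b-a\ne0$, Lemma~\ref{lem:order} gives $D\le\frac1p\Delta_p(a,h)\le C(\|a\|+\|h\|)^{p-s}\|h\|^s$. The factor $(\|a\|+\|h\|)^{p-s}$ is bounded if $p\ge s$, and is at most $\|h\|^{p-s}$ if $p<s$.

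\textbf{(b)} For small $R$ we have $\frac1p\Delta_p(z,h)\ge\Lambda\|h\|^2$ whenever $z\pm h\in\mb(0;R)$. For $p=2$ this is the definition. For $p<2$ it follows from $\Delta_2(z,h)\le C(2R)^{2-p}\Delta_p(z,h)$. Therefore $D(\lambda):=k(a+\lambda(b-a))-k(a)-\lambda\ip\xi{b-a}\ge0$ satisfies
\[
D(\lambda)\ge2D(\lambda/2)+\tfrac14\Lambda\lambda^2\|b-a\|^2\qquad(0\le\lambda\le1).
\]
Iterating gives $D(1)\ge\frac14\Lambda\|b-a\|^2\sum_{i\ge0}2^{-i}$, as claimed.
\end{proof}

\begin{proposition}[Properties of roundness]\label{prop:round}
The following statements hold.
\begin{enumerate}
\item Replacing $\Delta_2$ by $\Delta_p$ in \eqref{eq:round}, for any $p>1$, does not change the notion of $\beta$-roundness.
\item An $r$-convex and $s$-smooth space is $\frac sr$-round.
\item A $\beta$-round space is $\frac2\beta$-convex. If $\beta>\frac12$, it is also $2\beta$-smooth.
\end{enumerate}
\end{proposition}
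\begin{proof}
Put $H:=\|a\|+\|h\|$. In (a) and (b) the conclusion of \eqref{eq:round} is trivial when $\|e\|\le\|h\|$. In the remaining case, \eqref{eq:crude} gives $0<H\le\|a\|+\|e\|\le2H$.

\textbf{(a)} Suppose that \eqref{eq:round} holds with $\Delta_{p_1}$, and let $\Delta_p(a,e)\le\Delta_p(a,h)$. By Lemma~\ref{lem:order} and \eqref{eq:scale}, there is $K=K(p,p_1)\ge1$ with $\Delta_{p_1}(a,e)\le K\Delta_{p_1}(a,h)\le\Delta_{p_1}(a,Kh)$. Hence $\|e\|\le CKH^{1-\beta}\|h\|^\beta$.

\textbf{(b)} Lemma~\ref{lem:order} gives $\|e\|^r\le CH^{r-2}\Delta_2(a,e)\le CH^{r-2}\Delta_2(a,h)\le CH^{r-s}\|h\|^s$.

\textbf{(c)} We may assume $a\ne0$. Let $\hat h$ be a multiple of $a$ with $2\|\hat h\|^2=\Delta_2(a,h)$. Then $\Delta_2(a,\hat h)=\Delta_2(a,h)$, and $\|\hat h\|\le H$ by \eqref{eq:crude}. Using \eqref{eq:round} in both directions, we obtain $\|h\|\le CH^{1-\beta}\|\hat h\|^\beta$ and $\|\hat h\|\le CH^{1-\beta}\|h\|^\beta$. That is,
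\[
C^{-1}H^{2-2/\beta}\|h\|^{2/\beta}\le\Delta_2(a,h)\le CH^{2-2\beta}\|h\|^{2\beta}.
\]
Both claims now follow from Lemma~\ref{lem:order}.
\end{proof}

In infinite dimensions the infimum in \eqref{eq:home} need not be attained. The next fact replaces the optimality condition. It is Ekeland's principle \cite{Ekeland} followed by the fuzzy sum rule \cite[Theorem~2.33]{Mord}.

\begin{fact}[Approximate optimality condition]\label{fact:fuzzy}
Let $X$ be reflexive, let $f:X\to\Rinf$ be proper and lsc, let $g:X\to\R$ be convex and continuous, and let $f+g$ be bounded below. Then there are $y_n,y_n'\in X$, $\zeta_n\in\widehat\partial f(y_n)$ and $\xi_n\in\partial g(y_n')$ with
\[
\|y_n-y_n'\|\to0,\qquad\|\zeta_n+\xi_n\|\to0,\qquad(f+g)(y_n)\to\inf(f+g).
\]
\end{fact}

We close this section with a standard converse of Taylor's theorem.

\begin{fact}[Criterion for weak smoothness]\label{fact:taylor}
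Let $\nu\in(1,2]$, $u:\mb(0;3\delta)\to\R$, and $\xi_x\in X^*$ for $x\in\mb(0;3\delta)$. Suppose that $Q(x,x'):=u(x')-u(x)-\ip{\xi_x}{x'-x}$ satisfies $|Q(x,x')|\le C\|x'-x\|^\nu$ on this ball. Then $u\in\C^{1,\nu-1}(\mb(0;\delta))$.
\end{fact}
\begin{proof}
Clearly $\nabla u(x)=\xi_x$. For $x,x'\in\mb(0;\delta)$ and $\|w\|=\|x'-x\|$,
\[
\ip{\xi_{x'}-\xi_x}w=Q(x,x'+w)-Q(x,x')-Q(x',x'+w)\le6C\|w\|^\nu .
\]
It remains to take the supremum over $w$.
\end{proof}

\section{High-order regularization in Banach spaces}\label{sec:home}
This section uses no prox-regularity. We first show that HOPE and HOME are regular once sufficiently many proximal segments can be prolonged (Proposition~\ref{prop:dense}). We then derive this prolongation property from differentiability alone (Theorem~\ref{th:self}).

It is convenient to measure the parameter by $t:=\gamma^{1/(p-1)}$ and to write
\[
k_t(a):=t\,k(a/t)=\tfrac1{p\gamma}\|a\|^p,\qquad u_t:=\home,\qquad P_t:=\hope .
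\]
Then $\partial k_t(tv)=\partial k(v)$. By convexity of $k$,
\begin{equation}\label{eq:subadd}
k_T(a+b)\le k_t(a)+k_{T-t}(b)\qquad(0<t<T).
\end{equation}
In a strictly convex space, equality holds only if $a/t=b/(T-t)$.

\begin{definition}[$p$-calmness {\cite{KA}}]\label{def:calm}
A point $\bar x$ with $\gf(\bar x)<\infty$ is \emph{$p$-calm} with constant $M>0$ if $\gf(x)+M\|x-\bar x\|^p\ge\gf(\bar x)$ for all $x\in X$.
\end{definition}

The inequality is strict for $x\ne\bar x$ in \cite{KA}; we do not need this. After a translation, we always take $\bar x=0$ and $\gf(0)=0$. For $\eta>0$ we set
\[
G(\eta):=\{(y,\zeta)\mid\zeta\in\widehat\partial\gf(y),\ \|y\|<\eta,\ \|\zeta\|<\eta,\ \gf(y)<\eta\}.
\]
In the rest of this section, $\gf$ is proper and lsc, and $0$ is $p$-calm with constant $M$.

\subsection{Basic properties of HOPE and HOME}
The first lemma adapts the uniform boundedness lemma of \cite[Section~4]{KA}.

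\begin{lemma}[Localization]\label{lem:loc}
Let $\gamma=t^{p-1}<\frac1{pM}$ and $\eta>0$.
\begin{enumerate}
\item The function $u_t$ is finite and upper semicontinuous, $u_t\le k_t$, and $u_t(0)=0$. If $\delta\ge0$ and $\gf(y)+k_t(x-y)\le u_t(x)+\delta$, then
\[
\|y\|\le\frac{2\|x\|+(p\gamma\delta)^{1/p}}{1-(p\gamma M)^{1/p}},\qquad\gf(y)\le k_t(x)+\delta .
\]
\item For all $x$ near $0$, the infimum defining $u_t(x)$ may be restricted to those $y$ with $y,\,x-y\in\mb(0;\eta)$.
\item If $X$ is reflexive, then for all $x$ near $0$ there are $(y_n,\zeta_n)\in G(\eta)$, $a_n\in\mb(0;\eta)$ and $\xi_n\in\partial k_t(a_n)$ with
\begin{equation}\label{eq:seq}
\|\zeta_n-\xi_n\|\to0,\qquad y_n+a_n\to x,\qquad\gf(y_n)+k_t(a_n)\to u_t(x).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(a)} Taking $y=0$ gives $u_t\le k_t$. Calmness and $p\gamma M<1$ give $u_t>-\infty$ and $u_t(0)=0$. As an infimum of continuous functions, $u_t$ is upper semicontinuous. For $y$ as stated, we have $\gf(y)+k_t(x-y)\le k_t(x)+\delta$. This gives the second bound, and also $\|x-y\|^p\le\|x\|^p+p\gamma\delta+p\gamma M\|y\|^p$. Taking $p$th roots yields the first bound.

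\textbf{(b)} This follows from (a) with $x$ and $\delta$ small.

\textbf{(c)} Apply Fact~\ref{fact:fuzzy} to $f=\gf$ and $g=k_t(x-\cdot)$, put $a_n:=x-y_n'$, and change the sign of $\xi_n$. The sequence $(y_n)$ is bounded by (a), and $k_t$ is Lipschitz on bounded sets, so \eqref{eq:seq} holds. By (a), the upper limits of $\|y_n\|$, $\gf(y_n)$, $\|a_n\|$ and $\|\xi_n\|=\|a_n\|^{p-1}/\gamma$ are less than $\eta$ when $x$ is small. It remains to discard finitely many terms.
\end{proof}

For $T>0$ consider the set
\[
\Gamma_T:=\{(y,v)\in X\times X\mid y\in P_T(y+Tv)\}.
\]
If $(y,v)\in\Gamma_T$ and $t<T$, the segment from $y$ to $y+tv$ remains optimal after being prolonged to $y+Tv$. Part (b) of the next lemma is a version of Mather's shortening lemma (see \cite[Chapter~8]{Villani}) that needs no assumption on the norm.

\begin{lemma}[Prolongable segments]\label{lem:short}
Let $0<t<T$ and $T^{p-1}<\frac1{pM}$.
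\begin{enumerate}
\item Let $(y,v)\in\Gamma_T$ and $x=y+tv$. Then $y\in P_t(x)$ and, for all $h\in X$,
\begin{equation}\label{eq:sandwich}
k_{T-t}\big((T-t)v\big)-k_{T-t}\big((T-t)v-h\big)\le u_t(x+h)-u_t(x)\le k_t(tv+h)-k_t(tv).
\end{equation}
If $X$ is strictly convex, then $P_t(x)=\{y\}$.
\item Let $(y_i,v_i)\in\Gamma_T$ and $x_i=y_i+tv_i$ for $i=1,2$. Then
\begin{equation}\label{eq:short}
\Delta_p\Big(\frac{v_1+v_2}2,\frac{v_1-v_2}2\Big)\le\Delta_p\Big(\frac{v_1+v_2}2,\frac{x_1-x_2}{2\min\{t,T-t\}}\Big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(a)} Put $z:=y+Tv$. By \eqref{eq:subadd}, for every $x'$,
\[
u_T(z)-k_{T-t}(z-x')\le u_t(x')\le\gf(y)+k_t(x'-y).
\]
At $x'=x$ both outer terms equal $\gf(y)+tk(v)$. This proves $y\in P_t(x)$ and \eqref{eq:sandwich}. If $y'\in P_t(x)$, then
\[
u_T(z)\le\gf(y')+k_T(z-y')\le\gf(y')+k_t(x-y')+k_{T-t}(z-x)=u_T(z).
\]
In a strictly convex space, this equality in \eqref{eq:subadd} forces $x-y'=tv$, that is, $y'=y$.

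\textbf{(b)} Put $\bar v:=\frac12(v_1+v_2)$, $e:=\frac12(v_1-v_2)$ and $w:=(y_1-y_2)/T$. Optimality of $y_1$ and $y_2$ gives
\[
\gf(y_1)+Tk(v_1)\le\gf(y_2)+Tk(v_1+w),\qquad\gf(y_2)+Tk(v_2)\le\gf(y_1)+Tk(v_2-w).
\]
Adding these, we get $\Delta_p(\bar v,e)\le\Delta_p(\bar v,e+w)$. Let $\mu:=2\min\{t,T-t\}/T\in(0,1]$ and $h:=(x_1-x_2)/(\mu T)$. Then $e+w=(1-2t/T)e+\mu h$ and $|1-2t/T|=1-\mu$. Since $\Delta_p(\bar v,\cdot)$ is even and convex,
\[
\Delta_p(\bar v,e)\le(1-\mu)\Delta_p(\bar v,e)+\mu\Delta_p(\bar v,h),
\]
which is \eqref{eq:short}.
\end{proof}

\begin{proposition}[Regularity from prolongation]\label{prop:dense}
Let $X$ be uniformly convex, $0<t<T$ and $T^{p-1}<\frac1{pM}$. Suppose that the closure of $\{y+tv\mid(y,v)\in\Gamma_T\}$ contains a ball $U$ centered at $0$. Then, on a neighborhood of $0$,
\begin{enumerate}
\item $P_t$ is single-valued and continuous, and it is $\beta$-H\"older continuous if $X$ is $\beta$-round;
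\item $u_t$ is $\C^1$ if the norm is Fr\'echet smooth;
\item $u_t$ is $\C^{1,\min\{p,s\}-1}$ if $X$ is $s$-smooth.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:short}(a) and~\ref{lem:loc}(a), the pairs $(y,v)\in\Gamma_T$ with $y+tv\in U$ form a bounded set. Let $x\in U$, and choose $(y_n,v_n)\in\Gamma_T$ with $y_n+tv_n\to x$. By \eqref{eq:short} and Fact~\ref{fact:geom}(c), $(v_n)$ is a Cauchy sequence. Hence $(y_n,v_n)\to(y,v)$ with $x=y+tv$. The set $\Gamma_T$ is closed, because $\gf$ is lsc and $u_T$ is upper semicontinuous. Thus $(y,v)\in\Gamma_T$ and $P_t(x)=\{y\}$.

By \eqref{eq:short} and Fact~\ref{fact:geom}(c) again, $v$ depends continuously on $x\in U$. If $X$ is $\beta$-round, then \eqref{eq:short} and Proposition~\ref{prop:round}(a) show that this dependence is $\beta$-H\"older. Since $y=x-tv$, this proves (a).

If the norm is Fr\'echet smooth, then $k$ is $\C^1$, and \eqref{eq:sandwich} gives $\nabla u_t(x)=\nabla k(v)$. This proves (b). Finally, (c) follows from \eqref{eq:sandwich}, Lemma~\ref{lem:basic}(a) and Fact~\ref{fact:taylor}.
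\end{proof}

\subsection{Self-improvement of differentiability}
The first step in the next proof, that a Fr\'echet derivative forces minimizing sequences to converge, is a familiar argument for distance functions; see \cite{BG}.

\begin{theorem}[Differentiability implies weak smoothness]\label{th:self}
Let $X$ be uniformly convex, let $\gf$ be proper and lsc, and let $0$ be $p$-calm with constant $M$. Suppose that $\gf^p_{\gamma_0}$ is Fr\'echet differentiable near $0$ for some $\gamma_0<\frac1{pM}$. Then conclusions {\rm(a)--(c)} of Proposition~\ref{prop:dense} hold for $\hope$ and $\home$, for every $\gamma\in(0,\gamma_0)$.
\end{theorem}
\begin{proof}
Write $\gamma_0=T^{p-1}$ and $\gamma=t^{p-1}$, and let $u_T$ be differentiable on $\mb(0;R)$. We first show that
\begin{equation}\label{eq:attain}
(z-Tv,v)\in\Gamma_T\qquad\text{for }z\in\mb(0;R)\text{ and }v:=J_*\nabla u_T(z).
\end{equation}
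Put $\zeta:=\nabla u_T(z)$ and $g:=k_T-\zeta$, so that $Tv$ minimizes $g$. Choose $a_n$ with
\[
\epsilon_n:=\gf(z-a_n)+k_T(a_n)-u_T(z)\to0 .
\]
This sequence is bounded by Lemma~\ref{lem:loc}(a). For $\lambda\in(0,1)$ and $h_n:=\lambda(Tv-a_n)$, convexity of $k_T$ gives
\[
u_T(z+h_n)\le\gf(z-a_n)+k_T(a_n+h_n)\le u_T(z)+\epsilon_n+\lambda\big(k_T(Tv)-k_T(a_n)\big).
\]
Consequently,
\[
\lambda\big(g(a_n)-g(Tv)\big)\le\epsilon_n-\big[u_T(z+h_n)-u_T(z)-\ip\zeta{h_n}\big].
\]
The bracket is $o(\lambda)$ uniformly in $n$. Letting $n\to\infty$ and then $\lambda\to0$, we obtain $g(a_n)\to\min g$. Hence $g(a_n)+g(Tv)-2g(\frac12(a_n+Tv))\to0$, and $a_n\to Tv$ by Fact~\ref{fact:geom}(c). Lower semicontinuity of $\gf$ now yields \eqref{eq:attain}.

Next, fix $x$ near $0$ and consider $F(z):=k_{T-t}(z-x)-u_T(z)$ on the closed ball $\|z\|\le R$. This function is lsc, and
\[
F(z)\ge k_{T-t}(z-x)-k_T(z),\qquad F(0)=k_{T-t}(x).
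\]
Thus $F$ is bounded below. Since $(T-t)^{1-p}>T^{1-p}$, we also have $F>F(0)$ on the sphere $\|z\|=R$, provided $x$ is small enough. Ekeland's principle gives points $z_n$ with $F(z_n)\le F(0)$ that minimize $F+\frac1n\|\cdot-z_n\|$ on the closed ball. They lie in $\mb(0;R)$. Therefore $\nabla u_T(z_n)$ is a subgradient at $z_n$ of the convex function $k_{T-t}(\cdot-x)+\frac1n\|\cdot-z_n\|$. It is thus within $\frac1n$ of an element of $\partial k\big(\frac{z_n-x}{T-t}\big)$.

Put $v_n:=J_*\nabla u_T(z_n)$ and $y_n:=z_n-Tv_n$. Uniform continuity of $J_*$ on bounded sets gives $(T-t)v_n-(z_n-x)\to0$, that is, $y_n+tv_n\to x$. By \eqref{eq:attain}, $(y_n,v_n)\in\Gamma_T$, so Proposition~\ref{prop:dense} applies.
\end{proof}

\section{On the smoothness of HOME under $q$-prox-regularity}\label{sec:diff}
We now prove the sufficiency part of the classification. We first remove the remainder term for $q>2$ (Theorem~\ref{th:collapse}), and then treat HOPE and HOME (Theorems~\ref{th:hope} and~\ref{th:smooth}).

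\subsection{The role of the order $q$}
\begin{definition}[$q$-prox-regularity]\label{def:qprox}
Let $q>1$, and let $\gf$ be proper and lsc with $\gf(0)=0$. We call $\gf$ \emph{$q$-prox-regular} at $0$ (for the subgradient $0$) if there are $\varepsilon>0$ and $\rho>0$ such that
\begin{equation}\label{eq:qprox}
\gf(y')\ge\gf(y)+\ip\zeta{y'-y}-\frac\rho2\|y'-y\|^q\qquad\text{for all }(y,\zeta)\in G(\varepsilon),\ y'\in\mb(0;\varepsilon).
\end{equation}
The class $\F_{p,q}(X)$ consists of all such functions for which $0$ is also $p$-calm.
\end{definition}

This is the definition in \cite{KA}, except that we allow $q<2$ and impose \eqref{eq:qprox} only on Fr\'echet subgradients, which weakens the hypothesis. All counterexamples in Section~\ref{sec:nec} satisfy \eqref{eq:qprox} for Clarke subgradients. The classification is therefore the same if limiting subgradients are used.

Inequality \eqref{eq:qprox} with $\rho=0$ is the subgradient form of variational convexity \cite{Rock,KKMP}. The next theorem shows that every $q>2$ leads to it. Its proof avoids the Moreau envelope, which need not smooth prox-regular functions in a general reflexive space.

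\begin{theorem}[Removal of the remainder for $q>2$]\label{th:collapse}
Let $X$ be reflexive and let $\gf$ be $q$-prox-regular at $0$ with $q>2$. Then there is $\eta>0$ such that
\[
\gf(y')\ge\gf(y)+\ip\zeta{y'-y}\qquad\text{for all }(y,\zeta)\in G(\eta),\ y'\in\mb(0;\eta).
\]
\end{theorem}
\begin{proof}
We may assume $\varepsilon\le1$. Since $q>2$, we can choose $\theta\in(\frac12,1)$ and $A>4$ with $A\theta^q<1$. Choose $\ell_0\in(0,\varepsilon/4)$ with $\rho2^q\ell_0^{q-2}\le\theta-\frac12$. To a triple $(y,\zeta,y')$ with $\zeta\in\widehat\partial\gf(y)$ we attach its \emph{size}, \emph{length} and \emph{defect}:
\[
S:=\max\{\|y\|,\|y'\|,\|\zeta\|,\gf(y)\},\qquad\ell:=\|y'-y\|,\qquad E:=\gf(y)+\ip\zeta{y'-y}-\gf(y').
\]
By \eqref{eq:qprox}, $S<\varepsilon$ implies $E\le\frac\rho2\ell^q$.

\emph{Claim.} If a triple has $S<\varepsilon/2$, $\ell\le\ell_0$ and $E>0$, then there is a triple of size at most $S+2\ell$, length at most $\theta\ell$, and defect at least $E/A$.

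Note that $E>0$ forces $\ell>0$. Let $c:=\frac12(y+y')$, let $B\subseteq\mb(0;\varepsilon)$ be the closed ball of radius $\ell$ about $c$, and put $f:=\gf-\gf(y)-\ip\zeta{\cdot-y}$. Then
\[
f(y)=0,\qquad f(y')=-E,\qquad f\ge-\tfrac\rho2(2\ell)^q\ge-\tfrac14\ell^2\ \text{ on }B.
\]
Apply Fact~\ref{fact:fuzzy} to $f$, redefined as $+\infty$ outside $B$, and to $g:=\ell\|\cdot-c\|$. Denote the resulting minimizing sequence by $(z_n)$ and its Fr\'echet subgradients by $(\zeta_n)$. The infimum is at most $f(y')+g(y')<\frac12\ell^2$. So, for large $n$, we have $f(z_n)<\frac12\ell^2$ and $\|z_n-c\|<\frac34\ell$. In particular $z_n$ is interior to $B$, and $\zeta+\zeta_n\in\widehat\partial\gf(z_n)$.

Every $\xi\in\partial g(z)$ satisfies $\|\xi\|\le\ell$ and $\ip\xi{z-c}=\ell\|z-c\|$. Hence, for large $n$,
\[
\|\zeta_n\|\le2\ell,\qquad\ip{\zeta_n}{c-z_n}=\ell\|z_n-c\|+o(1).
\]
Moreover, $\gf(z_n)\le\gf(y)+2\ell\|\zeta\|+\frac12\ell^2\le S+2\ell$. Thus the three triples
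\[
(z_n,\zeta+\zeta_n,y),\qquad(z_n,\zeta+\zeta_n,y'),\qquad(y,\zeta,z_n)
\]
have size at most $S+2\ell<\varepsilon$ and length at most $\frac12\ell+\|z_n-c\|\le2\ell$. Their defects are
\[
E_1=f(z_n)+\ip{\zeta_n}{y-z_n},\qquad E_2=f(z_n)+\ip{\zeta_n}{y'-z_n}+E,\qquad E_3=-f(z_n).
\]
Since $A>4$ and $E>0$, for large $n$ we obtain
\[
2\rho(2\ell)^q\ge E_1+E_2+2E_3=E+2\ip{\zeta_n}{c-z_n}\ge\frac{4E}A+2\ell\|z_n-c\|.
\]
It follows that $\|z_n-c\|\le\rho2^q\ell^{q-1}\le(\theta-\frac12)\ell$, so all three lengths are at most $\theta\ell$. It also follows that $\max_iE_i\ge E/A$. The claim is proved.

Now choose $\eta\in(0,\ell_0/2]$ with $\eta+4\eta/(1-\theta)<\varepsilon/2$, and suppose that a triple of size less than $\eta$ has defect $E>0$. By the choice of $\eta$, the claim can be applied indefinitely. After $j$ steps it gives a triple of size less than $\varepsilon/2$, length at most $2\eta\theta^j$, and defect at least $E/A^j$. Hence $E\le\frac\rho2(2\eta)^q(A\theta^q)^j\to0$, a contradiction.
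\end{proof}

\subsection{H\"older continuity of HOPE and weak smoothness of HOME}
\begin{definition}[Admissible pairs]\label{def:adm}
A pair $(p,q)\in(1,\infty)^2$ is \emph{admissible} for $X$ if either $q>2$, or $q=2\ge p$ and $X$ is $2$-convex. For an admissible pair and $\gf\in\F_{p,q}(X)$ with constants $M$ and $\rho$, we put
\[
\bar\gamma:=\min\Big\{\frac1{2M},\frac\kappa\rho\Big\}\quad\text{if }p=q=2,\qquad\bar\gamma:=\frac1{pM}\quad\text{otherwise},
\]
where $\kappa$ is the constant of $2$-convexity.
\end{definition}

Admissibility is used through the following inequality.

\begin{lemma}[The kernel absorbs the remainder]\label{lem:absorb}
Let $X$ be reflexive, $(p,q)$ admissible, $\gf\in\F_{p,q}(X)$ and $\gamma=t^{p-1}<\bar\gamma$. There are $\eta>0$ and $K\ge0$, with $K=0$ if $q>2$, such that
\begin{equation}\label{eq:absorb}
\gf(y')+k_t(a')\ge\gf(y)+k_t(a)+\ip{\zeta-\xi}{y'-y}+\ip\xi h-K\|h\|^2
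\end{equation}
whenever $(y,\zeta)\in G(\eta)$, $y',a,a'\in\mb(0;\eta)$, $\xi\in\partial k_t(a)$ and $h=(y'+a')-(y+a)$.
\end{lemma}
\begin{proof}
Note that $\ip\zeta{y'-y}+\ip\xi{a'-a}=\ip{\zeta-\xi}{y'-y}+\ip\xi h$. If $q>2$, add the inequality of Theorem~\ref{th:collapse} to the subgradient inequality for $k_t$. If $q=2$, Lemma~\ref{lem:basic}(b) applies with some $\Lambda>\gamma\rho$. Dividing its inequality by $\gamma$ and adding \eqref{eq:qprox} leaves the remainder
\[
\frac\Lambda{2\gamma}\|a'-a\|^2-\frac\rho2\|y'-y\|^2\ge\frac\Lambda{2\gamma}\|a'-a\|^2-\frac\rho2\big(\|a'-a\|+\|h\|\big)^2 .
\]
Since $\Lambda/\gamma>\rho$, this is at least $-K\|h\|^2$ for a suitable $K$.
\end{proof}

\begin{theorem}[H\"older continuity of HOPE]\label{th:hope}
Let $X$ be uniformly convex, $(p,q)$ admissible, $\gf\in\F_{p,q}(X)$ and $\gamma\in(0,\bar\gamma)$. Then all conclusions of Proposition~\ref{prop:dense} hold. In particular, if $X$ is $\beta$-round, then $\hope$ is single-valued and $\beta$-H\"older continuous near $0$.
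\end{theorem}
\begin{proof}
Write $\gamma=t^{p-1}$ and choose $T>t$ with $T^{p-1}<\bar\gamma$. Let $\eta$ be given by Lemma~\ref{lem:absorb} for $T$. Let $(y,\zeta)\in G(\eta_1)$, where $\eta_1\le\eta$, and put $v:=J_*\zeta$ and $z:=y+Tv$. If $\eta_1$ is small enough, then $\|Tv\|<\eta$, and Lemma~\ref{lem:loc}(b) allows us to restrict the infimum defining $u_T(z)$ to points $y'$ with $y',z-y'\in\mb(0;\eta)$. Now apply \eqref{eq:absorb} for $T$, with $a=Tv$, $a'=z-y'$ and $\xi=\zeta$. Here $h=0$, so $(y,v)\in\Gamma_T$.

For $x$ near $0$, take the sequences of Lemma~\ref{lem:loc}(c) for $t$ and $\eta_1$, and put $v_n:=J_*\zeta_n$. Then $(y_n,v_n)\in\Gamma_T$. Since $a_n=tJ_*\xi_n$, Fact~\ref{fact:geom}(c) gives $tv_n-a_n\to0$. Hence $y_n+tv_n\to x$, and Proposition~\ref{prop:dense} applies.
\end{proof}

For HOME, uniform convexity can be dropped. HOPE may then be multivalued, so the following proof does not pass through it.

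\begin{theorem}[Differentiability and weak smoothness of HOME]\label{th:smooth}
Let $X$ be reflexive, $(p,q)$ admissible, $\gf\in\F_{p,q}(X)$ and $\gamma\in(0,\bar\gamma)$.
\begin{enumerate}
\item If the norm is Fr\'echet smooth, then $\home$ is $\C^1$ near $0$.
\item If $X$ is $s$-smooth, then $\home$ is $\C^{1,\min\{p,s\}-1}$ near $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eta$ and $K$ be as in Lemma~\ref{lem:absorb}. Let $U=\mb(0;3\delta)$, with $\delta\le\eta$, be a ball on which parts (b) and (c) of Lemma~\ref{lem:loc} hold for this $\eta$. Fix $x\in U$ and take sequences as in \eqref{eq:seq}. Passing to a subsequence, we may assume that $\xi_n\to\xi_x$ and $a_n\to a_x$ weakly. Let $x'\in U$ and $h_n:=x'-y_n-a_n$, so that $h_n\to x'-x$ in norm. Apply \eqref{eq:absorb} to $(y_n,\zeta_n)$, $a_n$, $\xi_n$ and $a'=x'-y'$. Letting $n\to\infty$ and then taking the infimum over $y'$, we get
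\begin{equation}\label{eq:lower}
u_t(x')\ge u_t(x)+\ip{\xi_x}{x'-x}-K\|x'-x\|^2\qquad(x,x'\in U).
\end{equation}

\textbf{(a)} If $q=2$, then $X$ is uniformly convex and Theorem~\ref{th:hope} applies. Let $q>2$, so that $K=0$. By \eqref{eq:lower}, $u_t$ coincides on $U$ with a supremum of continuous affine functions. Hence it is convex and weakly lsc on $U$.

For $x$ in a smaller ball, Lemma~\ref{lem:loc}(c) lets us assume $\|y_n\|,\|a_n\|<\delta$. For $\|h\|<\delta$, the points $y_n+a_x+h$ then lie in $U$ and converge weakly to $x+h\in U$. Using \eqref{eq:seq} and the weak lower semicontinuity of $k_t$, we obtain
\[
u_t(x+h)\le\liminf_n\big(\gf(y_n)+k_t(a_x+h)\big)\le u_t(x)+k_t(a_x+h)-k_t(a_x).
\]
The kernel $k_t$ is Fr\'echet differentiable. Comparing with \eqref{eq:lower}, we see that $\xi_x=\nabla k_t(a_x)$ and that $u_t$ is Fr\'echet differentiable at $x$. Fact~\ref{fact:geom}(d) completes the proof of (a).

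\textbf{(b)} Let $\nu:=\min\{p,s\}$. By Lemma~\ref{lem:basic}(a), with $C$ independent of $x,x'\in U$,
\[
u_t(x')\le\gf(y_n)+k_t(a_n+h_n)\le\gf(y_n)+k_t(a_n)+\ip{\xi_n}{h_n}+C\|h_n\|^\nu .
\]
In the limit, $u_t(x')\le u_t(x)+\ip{\xi_x}{x'-x}+C\|x'-x\|^\nu$. Since $\nu\le2$, this estimate and \eqref{eq:lower} allow us to apply Fact~\ref{fact:taylor}.
\end{proof}

\section{Necessity of the conditions and the classification}\label{sec:nec}
This section shows that the conditions of Section~\ref{sec:diff} are necessary, and then states the classification (Theorem~\ref{th:main}).

\subsection{Counterexamples}
A counterexample has to misbehave in every neighborhood of $0$ and for every $\gamma$. We achieve this by placing a sequence of simple functions at well separated scales. For $j\ge1$ put
\[
\tau_j:=16^{-j},\qquad\sigma_j:=\tau_j^{\,j}.
\]
Note that $\sigma_j^{\,c}=o(\tau_j)$ for every $c>0$.

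\begin{lemma}[Gluing]\label{lem:glue}
Let $\|x_j\|=\tau_j$, and let $\gf_j:X\to\R$ be $2\sigma_j$-Lipschitz with $\gf_j(x_j)=\frac14\sigma_j\tau_j$ and $\gf_j(0)\le-\frac14\sigma_j\tau_j$. Then $\gf:=\max\{0,\sup_j\gf_j\}$ is Lipschitz and $\gf\ge0=\gf(0)$. For all $p>1$ and $\gamma>0$, and all sufficiently large $j$, the functions $\gf$ and $\gf_j$ have the same HOME and the same HOPE on $B_j:=\mb(x_j;\tau_j/32)$.
\end{lemma}
\begin{proof}
The first statement is clear. On $\mb(x_j;\tau_j/16)$ we have $\gf_j\ge\frac18\sigma_j\tau_j$ and $\gf_i\le\sigma_i(4\tau_j-\frac14\tau_i)$. The last quantity is at most $0$ for $i<j$, and at most $\frac18\sigma_j\tau_j$ for $i>j$. Hence $\gf=\gf_j$ on this ball.

Let $j$ be so large that $(\tau_j/32)^{p-1}>2p\gamma\sigma_j$, and let $x\in B_j$. For $\|y-x\|\ge\tau_j/32$,
\[
\gf(y)+k_t(x-y)\ge\gf_j(y)+k_t(x-y)>\gf_j(x)=\gf(x).
\]
So in both proximal problems only points $y\in\mb(x;\tau_j/32)$ matter, and there $\gf=\gf_j$.
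\end{proof}

\begin{theorem}[Failure for inadmissible pairs]\label{th:fail}
Let $X$ be any Banach space, and let $(p,q)$ be not admissible for $X$. Then there is a Lipschitz function $\gf\ge0=\gf(0)$ with the following properties.
\begin{enumerate}
\item The inequality in \eqref{eq:qprox} holds with $\rho=4$ for all $y,y'\in X$ and all Clarke subgradients $\zeta$ at $y$. In particular, $\gf\in\F_{p,q}(X)$.
\item For every $\gamma>0$, each neighborhood of $0$ contains a point at which $\home$ is not G\^ateaux differentiable. If $X$ is reflexive, $\hope$ has at least two values at this point.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $q\le2$. We first choose unit vectors $f_j,g_j\in X^*$ and numbers $\lambda_j\in(0,1]$ such that, with $b_j:=\lambda_j\sigma_j$,
\begin{equation}\label{eq:blow}
b_j^{-q'}\Delta_{p'}(\sigma_jf_j,b_jg_j)\to\infty .
\end{equation}
By Lemma~\ref{lem:order} in $X^*$, it suffices that $\sigma_j^{p'-q'}\lambda_j^{-q'}\Delta_2(f_j,\lambda_jg_j)\to\infty$.

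If $q<2$, or if $q=2<p$, take $g_j=f_j$ and $\lambda_j=\sigma_j^{\,j}$. The expression then equals $2\sigma_j^{p'-q'+j(2-q')}$, which tends to infinity in both cases. Otherwise $q=2$ and $X$ is not $2$-convex, so $X^*$ is not $2$-smooth. Then $\lambda^{-2}\Delta_2(f,\lambda g)$ is unbounded over unit vectors $f,g\in X^*$ and $\lambda>0$, while it is at most $8$ for $\lambda\ge1$. We choose $f_j,g_j,\lambda_j$ for which it exceeds $\sigma_j^{-j}$. This proves \eqref{eq:blow}.

Choose $x_j$ with $\|x_j\|=\tau_j$ and $\ip{f_j}{x_j}\ge\frac12\tau_j$. Define
\[
\omega_j(w):=\min_{|b|\le b_j}\Big(bw+\frac{|b|^{q'}}{q'}\Big),\qquad
\gf_j(x):=\tfrac14\sigma_j\tau_j+\sigma_j\ip{f_j}{x-x_j}+\omega_j\big(\ip{g_j}{x-x_j}\big).
\]
We have $\omega_j\le0=\omega_j(0)$. The minimum defining $\omega_j(w)$ is attained only at
\begin{equation}\label{eq:omega}
b=\omega_j'(w)=-\operatorname{sign}(w)\min\{|w|^{q-1},b_j\}.
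\end{equation}
The hypotheses of Lemma~\ref{lem:glue} hold, and we let $\gf$ be the glued function.

\textbf{(a)} By \eqref{eq:omega}, $\nabla\gf_j$ is $(q-1)$-H\"older continuous with constant $2$. The mean value theorem gives
\[
\gf_j(z+\lambda h)\le(1-\lambda)\gf_j(z)+\lambda\gf_j(z+h)+2\lambda\|h\|^q\qquad(z,h\in X,\ 0<\lambda\le1).
\]
This inequality is preserved under suprema, so $\gf$ satisfies it. Hence the Clarke directional derivative obeys $\gf^\circ(y;h)\le\gf(y+h)-\gf(y)+2\|h\|^q$, which proves (a).

\textbf{(b)} Fix $\gamma=t^{p-1}$ and a large $j$. The conjugate of $k_t$ is $\frac t{p'}\|\cdot\|^{p'}$. For $|b|\le b_j$ put
\[
\zeta_b:=\sigma_jf_j+bg_j,\qquad\psi(b):=\frac{|b|^{q'}}{q'}-\frac t{p'}\|\zeta_b\|^{p'}.
\]
Using Lemma~\ref{lem:glue} and exchanging the infima over $y$ and $b$, we obtain
\begin{equation}\label{eq:concave}
\home(x)=\tfrac14\sigma_j\tau_j+\min_{|b|\le b_j}\big(\ip{\zeta_b}{x-x_j}+\psi(b)\big)\qquad(x\in B_j).
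\end{equation}
By \eqref{eq:blow}, $\psi(b_j)+\psi(-b_j)<2\psi(0)$. Therefore, whatever $w\in\R$ is, $b=0$ does not minimize $bw+\psi(b)$ over $[-b_j,b_j]$.

The function $\psi$ is Lipschitz with constant $L_j:=\sigma_j^{q'-1}+t(2\sigma_j)^{p'-1}=o(\tau_j)$. So $b\mapsto bw+\psi(b)$ is nondecreasing for $w=L_j$ and nonincreasing for $w=-L_j$. Its minima over $[-b_j,0]$ and over $[0,b_j]$ depend continuously on $w$, and hence they agree at some $w_j\in[-L_j,L_j]$. For $w=w_j$ there are thus two minimizers $b^-<0<b^+$.

Choose $\hat x$ with $\ip{g_j}{\hat x-x_j}=w_j$ and $\|\hat x-x_j\|\le2L_j$. For large $j$ we have $\hat x\in B_j$. By \eqref{eq:concave}, two affine functions with different slopes $\zeta_{b^\pm}$ touch $\home$ from above at $\hat x$. Hence $\home$ is not G\^ateaux differentiable there.

If $X$ is reflexive, let $y^\pm$ minimize $\ip{\zeta_{b^\pm}}\cdot+k_t(\hat x-\cdot)$. The pairs $(y^\pm,b^\pm)$ attain the joint infimum over $y$ and $b$. Thus $y^\pm\in\hope(\hat x)$ and, by \eqref{eq:omega}, $b^\pm=\omega_j'(\ip{g_j}{y^\pm-x_j})$. Consequently $y^+\ne y^-$.
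\end{proof}

The remaining conditions are already forced by convex functions.

\begin{proposition}[Necessity of smoothness and roundness]\label{prop:nec}
Let $p>1$ and $\alpha,\beta\in(0,1]$.
\begin{enumerate}
\item If $k$ is $\C^{1,\alpha}$ near $0$, then $\alpha\le p-1$ and $X$ is $(1+\alpha)$-smooth.
\item If $X$ is not $\beta$-round, there is a convex Lipschitz function $\gf\ge0=\gf(0)$ such that for no $\gamma>0$ is $\hope$ single-valued and $\beta$-H\"older continuous near $0$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{(a)} There is $\delta>0$ with $\Delta_p(a,h)\le C\|h\|^{1+\alpha}$ for $\|a\|+\|h\|\le\delta$. Taking $a=0$ gives $p\ge1+\alpha$. For $\|a\|+\|h\|=\delta$, Lemma~\ref{lem:order} gives $\Delta_{1+\alpha}(a,h)\le C\|h\|^{1+\alpha}$. By homogeneity this holds for all $a$ and $h$.

\textbf{(b)} Fix $j$ and a large number $N\ge\sigma_j^{-j}\ge16$; the objects constructed below depend on $j$. By Proposition~\ref{prop:round}(a) and \eqref{eq:crude}, there are $a,e,h$ such that, with $H:=\|a\|+\|h\|$,
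\[
\Delta_p(a,e)\le\Delta_p(a,h),\qquad2N^2H^{1-\beta}\|h\|^\beta<\|e\|\le H.
\]
Then $\|h\|<\|a\|$. We normalize $\|a\|=1$ and replace $e$ by $e/(2N)$. This gives
\begin{equation}\label{eq:viol}
\Delta_p(a,e)\le\Delta_p(a,h),\qquad N\|h\|\le N\|h\|^\beta<\|e\|\le1/N.
\end{equation}

Fix $\xi\in\partial k(a)$. We claim that, after possibly replacing $h$ by $-h$, there are $\lambda\in[0,3]$, $\mu\in[0,2\lambda]$ and $\xi'\in X^*$ with
\begin{equation}\label{eq:ridge}
w:=\tfrac12e+\lambda h,\qquad\xi'\in\partial k(a+w),\qquad\ip{\xi'-\xi}{w-\mu h}=0.
\end{equation}
Consider the convex function $D:=k(a+\cdot)-k(a)-\xi\ge0$, and let $L:=D(e)+D(-e)\le D(h)+D(-h)$. If $L=0$, take $\lambda=\mu=0$ and $\xi'=\xi$. If $L>0$, choose the sign of $h$ so that $D(h)\ge L/2$. Then
\[
L\le D(2h)\le\tfrac23D(\tfrac12e+3h)+\tfrac13D(-e),
\]
so $D(\frac12e+3h)\ge L>D(\frac12e)$. Choose $\lambda\in(0,3]$ with $D(w)=L$, take any $\xi'\in\partial k(a+w)$, and put $f:=\xi'-\xi\in\partial D(w)$. The subgradient inequality at $0$ and at $e$ gives $\ip fw\ge L$ and $\ip fe\le\ip fw$. Hence $0<\ip fw\le2\lambda\ip fh$, and $\mu:=\ip fw/\ip fh$ satisfies \eqref{eq:ridge}.

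Put $z:=w-\mu h$. By \eqref{eq:viol}, $\|z\|\ge\frac12\|e\|-3\|h\|\ge\frac14\|e\|$ and $\|w\|\le1/N$. If $N$ is large enough in terms of $p$, it follows that $\xi$ and $\xi'$ have norm at most $2$ and take values at least $\frac12$ at $a$. So Lemma~\ref{lem:glue} applies to $x_j:=\tau_ja$ and
\[
\gf_j(x):=\tfrac14\sigma_j\tau_j+\sigma_j\max\{\ip\xi{x-x_j},\ip{\xi'}{x-x_j}\}.
\]
The glued function $\gf$ is convex.

Fix $\gamma=t^{p-1}$, and put $d:=(\gamma\sigma_j)^{1/(p-1)}=o(\tau_j)$. By \eqref{eq:ridge},
\[
\sigma_j\xi\in\partial\gf_j(x_j)\cap\partial k_t(da),\qquad\sigma_j\xi'\in\partial\gf_j(x_j-dz)\cap\partial k_t\big(d(a+w)\big).
\]
For large $j$, Lemma~\ref{lem:glue} therefore gives $x_j\in\hope(x_j+da)$ and $x_j-dz\in\hope(x_j+da+d\mu h)$. If $\hope$ were single-valued and $\beta$-H\"older near $0$ with constant $K$, then
\[
\tfrac14d\|e\|\le K(6d\|h\|)^\beta\le6Kd^\beta\|e\|/N .
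\]
Thus $\sigma_j^{-j}(\gamma\sigma_j)^{(1-\beta)/(p-1)}\le24K$ for all large $j$, which is impossible.
\end{proof}

\subsection{The classification}
We say that a property of HOME or HOPE holds \emph{throughout} $\F_{p,q}(X)$ if, for every $\gf\in\F_{p,q}(X)$, it holds on some neighborhood of $0$ for some $\gamma>0$.

\begin{theorem}[Exact classification]\label{th:main}
Let $X\ne\{0\}$ be a Banach space, $p,q>1$, and $\alpha,\beta\in(0,1]$.
\begin{enumerate}
\item Let $X$ be reflexive. HOME is $\C^1$ throughout $\F_{p,q}(X)$ if and only if $(p,q)$ is admissible and the norm is Fr\'echet smooth.
\item HOME is $\C^{1,\alpha}$ throughout $\F_{p,q}(X)$ if and only if $(p,q)$ is admissible, $\alpha\le p-1$, and $X$ is $(1+\alpha)$-smooth.
\item HOPE is single-valued and $\beta$-H\"older continuous throughout $\F_{p,q}(X)$ if and only if $(p,q)$ is admissible and $X$ is $\beta$-round.
\end{enumerate}
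In each case, when the conditions are met, the property holds near $0$ for every $\gamma\in(0,\bar\gamma)$.
\end{theorem}
\begin{proof}
A $(1+\alpha)$-smooth space is reflexive. A $\beta$-round space is uniformly convex, hence reflexive, by Proposition~\ref{prop:round}(c). So sufficiency, for all $\gamma<\bar\gamma$, follows from Theorems~\ref{th:smooth} and~\ref{th:hope}.

In (a) and (b), admissibility is necessary by Theorem~\ref{th:fail}. The indicator function of $\{0\}$ belongs to $\F_{p,q}(X)$ and has envelope $k/\gamma$. This gives Fr\'echet smoothness in (a) and, by Proposition~\ref{prop:nec}(a), the remaining conditions in (b). In (c), $X$ must be $\beta$-round by Proposition~\ref{prop:nec}(b). It is then reflexive, and Theorem~\ref{th:fail} shows that $(p,q)$ must be admissible.
\end{proof}

\begin{corollary}[Lebesgue spaces]\label{cor:Lm}
Let $X=L^m$, $1<m<\infty$, have dimension at least two. HOME is $\C^1$ throughout $\F_{p,q}(X)$ if and only if
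\[
q>2\qquad\text{or}\qquad q=2\ge\max\{p,m\}.
\]
In that case, the largest H\"older exponents valid throughout $\F_{p,q}(X)$ are
\[
\alpha=\min\{p,m,2\}-1\quad\text{for }\nabla\home,\qquad\beta=\min\Big\{\frac m2,\frac2m\Big\}\quad\text{for }\hope .
\]
\end{corollary}
\begin{proof}
By Fact~\ref{fact:geom}(b) and Proposition~\ref{prop:round}(b),(c), $X$ is $\beta$-round exactly when $\beta\le\min\{m/2,2/m\}$. The rest follows from Theorem~\ref{th:main} and Fact~\ref{fact:geom}(b).
\end{proof}

The corollary includes $\R^n$ with the $\ell^m$ norm. For $m=2$, both ranges treated in \cite{KA} are admissible. The exponents $\min\{1,p-1\}/q$ and $1/q$ obtained there become $\min\{1,p-1\}$ and $1$, which are the values proved for convex functions in \cite{KZA}.

\begin{corollary}[The quadratic case]\label{cor:hilbert}
The Moreau envelope is $\C^{1,1}$ throughout $\F_{2,2}(X)$ if and only if $X$ is both $2$-convex and $2$-smooth. An equivalent norm with this property exists if and only if $X$ is isomorphic to a Hilbert space.
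\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{th:main}(b). A $2$-smooth and $2$-convex space has type $2$ and cotype $2$ \cite[Section~1.e]{LT}, and such a space is isomorphic to a Hilbert space by Kwapie\'n's theorem \cite{Kwapien}. The converse is clear.
\end{proof}

Finally, the bound $\frac1{pM}$, which replaces $\frac{2^{1-p}}{pM}$ in \cite{KA}, cannot be increased.

\begin{example}[Sharpness of the calmness threshold]
Let $\|e\|=1$, and set $\gf(0)=0$, $\gf(e)=-M$ and $\gf=+\infty$ elsewhere. Then $\gf\in\F_{p,q}(X)$ with calmness constant $M$, for all $q$ and $\rho$. For $\gamma=\frac1{pM}$ we have $\hope(0)=\{0,e\}$. Moreover, $\home(\lambda e)=M\min\{|\lambda|^p,|1-\lambda|^p-1\}$ is not differentiable at $\lambda=0$.
\end{example}

\section{Discussion}\label{sec:disc}
Theorem~\ref{th:main} separates the roles of the two orders and of the norm. The order $q$ matters only through the sign of $q-2$. For admissible pairs, the exponent of $\nabla\home$ is that of the kernel $\|\cdot\|^p$, and the exponent of HOPE depends on the norm alone. Convexity of the norm matters for HOME only when $q=2$, and then $2$-uniform convexity is necessary.

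The results have some limits. They are local, and we have not estimated the size of the neighborhoods. The classification of $\C^1$ smoothness is proved only for reflexive spaces, whereas the two H\"older classifications cover all Banach spaces. If $r$ and $s$ are the best power types of a norm, Proposition~\ref{prop:round} places its best roundness exponent between $s/r$ and $\min\{2/r,s/2\}$. These bounds agree when $r=2$ or $s=2$; for other norms, \eqref{eq:round} has to be examined directly. Lastly, the classification concerns whole classes of functions. An individual function may have a differentiable envelope for an inadmissible pair, and in a uniformly convex space Theorem~\ref{th:self} then gives it the same exponents as in the admissible case.

\end{document}
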